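# Streaming *k*-Center Clustering with Outliers by First-Fit Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCutchen and Khuller showed that metric *k*-center clustering with $z$ outliers has a deterministic one-pass $(4+\epsilon)$-approximation using $O(\epsilon^{-1}kz)$ memory. We give a short, self-contained proof of their theorem, with the same running time, by way of a different algorithm. It keeps $z+1$ layers of well-separated points and puts each arrival in the first layer that has room for it. Some layer contains no outlier, and a single counting argument completes that layer to a solution. No offline approximation algorithm is needed. If a known polynomial-time offline 2-approximation is allowed after the pass, the same layers give a $(2+\epsilon)$-approximation that stores $O(\epsilon^{-1}\ln(2/\epsilon)\,kz)$ points, not counting the workspace of that subroutine.

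**Keywords:** clustering, *k*-center, streaming, outliers, first fit.

## 1 Introduction

In the *k*-center problem with outliers, we are given $n$ points of a metric space and must cover all but at most $z$ of them by $k$ balls of the smallest possible radius $r^*$. The optimal balls may be centered anywhere in the space. Without outliers, the algorithms of Gonzalez [10] and of Hochbaum and Shmoys [12] achieve factor 2, and doing better is NP-hard. Charikar, Khuller, Mount and Narasimhan [7] introduced outliers and gave a greedy algorithm. Its factor is 3 if the possible centers can be searched, and 4 if it must use input points.

A *streaming* algorithm sees each point once and can remember only a few. The Doubling Algorithm of Charikar, Chekuri, Feder and Motwani [6] handles the case $z=0$ by maintaining a growing guess for the radius. Charikar, O'Callaghan and Panigrahy [8] handled outliers by sampling, at the price of dropping more than $z$ points. McCutchen and Khuller [15] obtained the first constant factor with the outlier bound met exactly: a $(4+\epsilon)$-approximation in $O(\epsilon^{-1}kz)$ memory. This is the main theorem of their paper and the subject of ours. We do not treat their separate result on anonymity. Better factors have since been obtained for spaces of bounded doubling dimension [3,9].

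The algorithm of [15] opens a center once $z+1$ nearby points support it. It keeps the other uncovered points in a pool, and it resolves conflicts between supports whenever the guess grows. The proof maintains five invariants under four inequalities in three parameters, and it relies on the offline algorithm of [7] to cluster the pool. The simplest later treatment we know is Kale's [14, Section 5], which presents that algorithm for a fixed guess. It calls an offline 2-approximation, such as the linear programming algorithm of [4], and keeps $O(\epsilon^{-1}\ln(\epsilon^{-1}))$ guesses active, which costs a logarithmic factor in memory.

Our algorithm chooses no centers while it reads. It stores one kind of point under one rule, and when the guess grows it applies that rule again to the stored points. The analysis consists of two short lemmas. The first uses the pigeonhole principle to show that every forgotten point stays close to *every* layer. The second shows that a layer with no outlier can be completed to a solution by scanning the layers from the top. These replace both the bookkeeping of [15] and its offline subroutine, so the proof of the main theorem depends on no outside result.

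Several ingredients have precedents.

- A single layer is the threshold construction of [12].
- Interleaving the guesses is due to [15] and, independently, Guha [11].
- Taking $z+1$ disjoint summaries so that one escapes all outliers is the peeling idea of Agarwal, Har-Peled and Yu [2]. It was applied with Gonzalez's algorithm by Abbar et al. [1], and Jiang, Krauthgamer and Sapir [13] use it as a constant-factor witness for our problem.
- Mirzasoleiman, Karbasi and Krause [16] pass rejected stream elements along a chain of summaries for deletion-robust submodular maximization.
- Our final scan uses the radii $2r$ and $4r$ of the greedy algorithm in [7]. It picks centers in order of a priority, as the rounding in [4] does.

Our contribution is the rescaling argument of Lemma 3.2(c) and the completion argument of Lemma 3.3. We are also not aware of an earlier proof of the factor $2+\epsilon$ that Section 3.1 derives for general metrics.

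Throughout, $k,z\ge1$ and $0<\epsilon\le1$. Repeated input points count separately. A point or a number takes one unit of memory, and a distance takes constant time to compute. We write $P$ for the ratio of $r^*$ to the least distance between distinct input points, and we read $\log P$ as at least 1. We fix an optimal clustering. It has $k$ *optimal clusters*, each of diameter at most $2r^*$, and at most $z$ *outliers*.

## 2 Guessing the Radius in Parallel

This section recalls the interleaving of [15,11], together with a starting step that allows for repeated points.

We first need a positive lower bound on $r^*$. Record the distinct input points and their multiplicities in a table, until there are $k+z+1$ entries or the input ends. If the $k$ most frequent entries account for all but at most $z$ of the points read, then the input has ended, and we return those entries with radius 0. Otherwise some optimal cluster contains two different entries. Half the least distance between entries is then a number $r_0$ with $0<r_0\le r^*$ and $r^*/r_0\le 2P$. We replay the table, with multiplicities, ahead of the remaining input. This step takes $O(k+z)$ memory and $O((k+z)n)$ time.

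Now consider an algorithm that starts from any guess $r>0$ and changes it only by *raising* it to $\alpha r$, for a fixed $\alpha\ge3$. Suppose that it never raises a guess $r\ge r^*$, and that it finally returns a valid clustering of radius $\gamma r$. Run $m$ instances, starting from $\alpha^{i/m}r_0$ for $i=0,\dots,m-1$, and keep the answer of smallest radius.

Let $j\ge0$ be the least integer with $\alpha^{j/m}r_0\ge r^*$. Then $\alpha^{j/m}r_0\le\alpha^{1/m}r^*$, and instance $j \bmod m$ cannot pass this guess. The approximation factor is therefore at most

$$\gamma\,\alpha^{1/m}. \tag{1}$$

Each instance raises its guess $O(\log P)$ times.

## 3 Clustering with Outliers in Layers

The state of the algorithm is a guess $r$ and $z+1$ disjoint *layers* $L_1,\dots,L_{z+1}$ of stored input points, initially empty. The distance from a point to a set is the distance to its nearest member, and is infinite if the set is empty. There are two operations.

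- To **insert** $p$, put it in the first layer that has no point within $2r$ of $p$. If there is no such layer, forget $p$.
- To **raise**, set $r\leftarrow3r$, empty the layers, and insert their former contents in any order.

**Algorithm 3.1 (First-fit layers).**

1. Insert the input points one at a time. After each one, raise for as long as more than $k(z+1)+z$ points are stored.
2. When the input ends, try each layer $L$ with $|L|\le k$ as follows. Start with $C=L$. While $|C|<k$ and some stored point is farther than $4r$ from $C$, add such a point to $C$, taking it from the highest-numbered layer possible. If at most z stored points are then farther than $4r$ from $C$, return the centers $C$ with radius $4r$. If no layer succeeds, raise and repeat this step. □

For an example on the real line, let $k=z=r=2$ and let the input be $60,0,2,4,1,20,22,80$. The point 1 is forgotten, and the layers are

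$$L_1=\{0,20,60,80\},\qquad L_2=\{2,22\},\qquad L_3=\{4\}.$$

The trial that starts from $L_3$ adds the center 22 and leaves only 60 and 80 uncovered. Adding 60 instead would have left three points uncovered. Higher layers are preferred because a point in a high layer has a neighbor in every layer below it.

**Lemma 3.2.** *The following hold after each insertion of an input point and after each raise:*

*(a) Any two points of one layer are more than $2r$ apart.*

*(b) Every point of $L_i$ is within $2r$ of $L_j$ for all $j\le i$.*

*(c) Every forgotten point is within $3r$ of every layer.*

*Proof.* Once emptied, the layers only grow until the next raise. So the insertion rule gives (a) and (b). It also shows that a point forgotten under the current guess is within $2r$ of every layer.

It remains to show that a raise from $r$ to $r'=3r$ preserves (c) for a point $p$ forgotten earlier. Before the raise, each layer has a point within $3r=r'$ of $p$. If the raise forgets one of these $z+1$ points, then that point is within $2r'$ of every new layer, so $p$ is within $3r'$ of every new layer. Otherwise all $z+1$ points are still stored. They are pairwise within $2r'$, so by (a) there is one in each new layer. □

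**Lemma 3.3.** *The algorithm never raises a guess $r\ge r^*$.*

*Proof.* Let $r\ge r^*$. By Lemma 3.2(a), a layer has at most one point from each optimal cluster. Hence at most $k(z+1)+z$ points are stored, and step 1 does not raise.

In step 2, one of the $z+1$ layers, say $L$, contains no outlier. Its $\ell=|L|$ points lie in $\ell$ different optimal clusters, so $\ell\le k$. Let $C$ be the set that step 2 grows from $L$, and call a point *uncovered* if it is farther than $4r$ from $C$. Let $z_j$ be the number of outliers in $L_j$. We show that each $L_j$ has at most $z_j$ uncovered points. Since $\sum_j z_j\le z$, the trial from $L$ then succeeds.

Suppose $L_j$ has an uncovered point. Let $F$ be the set of points of $L_j$ farther than $2r$ from $L$. It includes all the uncovered points of $L_j$. It avoids the $\ell$ optimal clusters that meet $L$, and it has at most one point in each of the others, so

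$$|F|\le (k-\ell)+z_j .$$

An uncovered point of $L_j$ was eligible to join $C$ throughout the trial. The trial therefore added $k-\ell$ centers, all from layers numbered $j$ or higher. By Lemma 3.2(b), each added center has a point of $L_j$ within $2r$ of it. The added centers are more than $4r$ from one another and from $L$, so these $k-\ell$ points are distinct and belong to $F$. They are covered, which leaves at most $z_j$ uncovered points in $F$. □

**Theorem 3.4 (McCutchen and Khuller [15]).** *In any metric space, a deterministic one-pass algorithm finds at most $k$ input points that cover all but at most $z$ of the input at radius $(4+\epsilon)r^*$. It uses $O(\epsilon^{-1}kz)$ memory and $O(\epsilon^{-1}(kzn+(kz)^2\log P))$ time.*

*Proof.* *Validity.* By Lemma 3.3, Algorithm 3.1 raises finitely often, so it returns some $C$. This set contains a whole layer, so by Lemma 3.2(c) it covers every forgotten point. Step 2 has checked that it misses at most $z$ stored points.

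*Approximation factor.* Run $m=\lceil8/\epsilon\rceil$ instances as in Section 2, with $\alpha=3$ and $\gamma=4$. By (1) and convexity, the factor is at most $4\cdot3^{1/m}\le4(1+2/m)\le4+\epsilon$.

*Memory.* An instance holds at most $s=\min\{n,(k+1)(z+1)\}$ points, with constant working storage for each.

*Time.* An insertion takes $O(s)$ time and a raise takes $O(s^2)$. A trial takes $O(ks)$ time if we mark the points covered by each center as it joins $C$. A round of step 2 thus takes $O(kzs)$ time, and every round but the last is followed by a raise. With $n$ input points and $O(\log P)$ raises, one instance takes $O(kzn+(kz)^2\log P)$ time. Multiplying the memory and time by $m$ gives the theorem. □

The algorithm can also keep a current solution after each batch of $kz$ points, as that of [15] does. Once the table of Section 2 is complete, run step 2 after each batch and then resume reading. The lemmas apply to each prefix of the input, and the optimal radius never decreases as the prefix grows, so the guarantee holds at each such time. Successful rounds cost $O((kz)^2)$ per batch and failed rounds are charged to raises, so the time bound is unchanged.

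### 3.1 Improvement Using an Offline Subroutine

The pass itself loses little: the factor 4 comes from step 2. Call a deterministic algorithm $A$ an *offline $\gamma$-approximation* if it has the following property. Given points $U$, integers $k'$ and $z$, and a radius $r$, it returns at most $k'$ centers. These cover all but at most $z$ points of $U$ at radius $\gamma r$, provided some $k'$ balls of radius $r$, centered anywhere in the space, do so.

**Theorem 3.5.** *Fix $\gamma\ge2$ and an offline $\gamma$-approximation $A$. There is a deterministic one-pass $(\gamma+\epsilon)$-approximation that stores $O(mkz)$ points, where $m=O(\epsilon^{-1})$ if $\gamma>2$ and $m=O(\epsilon^{-1}\ln(2/\epsilon))$ if $\gamma=2$. The constants may depend on $\gamma$. After the pass it makes $O(mz\log P)$ calls to $A$, each on $O(kz)$ points. Apart from these calls, it uses $O(mkz)$ memory and $O(m(kzn+(kz)^2\log P))$ time.*

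*Proof.* Raise by a factor $\alpha\ge3$ instead of 3, and put $\eta=2\alpha/(\alpha-1)$. Then $2<\eta\le\alpha$ and $\eta+2\alpha=\eta\alpha$. So with $r'=\alpha r$ we have $2\eta r\le2r'$ and $\eta r+2r'=\eta r'$, and the proof of Lemma 3.2(c) goes through with $\eta r$ in place of $3r$.

Replace the trial from a layer $L$ by the following. Let $U$ be the set of stored points farther than $2r$ from $L$. Run $A$ on $U$ with $k'=k-|L|$, choosing no centers if $k'=0$. If the chosen centers cover all but at most $z$ points of $U$ at radius $\gamma r$, return them together with $L$. This clustering is valid at radius $\max\{\gamma,\eta\}\,r$, because $L$ covers every input point outside $U$.

If $r\ge r^*$ and $L$ has no outlier, then $U$ avoids $|L|$ optimal clusters, so the trial succeeds. Step 1 is unchanged, so no guess $r\ge r^*$ is raised. By (1), the factor is at most $\max\{\gamma,\eta\}\,\alpha^{1/m}$.

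For $\gamma>2$, take $\alpha=\max\{3,\gamma/(\gamma-2)\}$. Then $\eta\le\gamma$, and $m=O(\epsilon^{-1})$ suffices. For $\gamma=2$, take $\alpha=1+4/\epsilon$, so that $\eta=2+\epsilon/2$. Take $m=O(\epsilon^{-1}\ln\alpha)$ with $\alpha^{1/m}\le1+\epsilon/5$. The factor is then at most $2+\epsilon$. The resources are counted as in Theorem 3.4. □

Suppose an oracle can find a ball of a given radius that contains the most points of a given set. The greedy algorithm of [7] is then an offline 3-approximation, and Theorem 3.5 recovers the $(3+\epsilon)$-approximation of [15] for that setting.

No oracle is necessary, however, if one is willing to run the ellipsoid method after the pass. Chakrabarty, Negahbani and Sarkar [5, Appendix C] give a polynomial-time 2-approximation for *k*-center with outliers in arbitrary metrics. It respects the outlier bound, opens centers only at input points, and is compared with an optimum whose centers are unrestricted. With this subroutine, Theorem 3.5 gives a one-pass $(2+\epsilon)$-approximation storing $O(\epsilon^{-1}\ln(2/\epsilon)\,kz)$ points. In particular, it gives a 3-approximation storing $O(kz)$ points. The subroutine needs additional time and workspace, polynomial in the size of its $O(kz)$-point input.

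## 4 Conclusions

The layers postpone every decision about outliers until the end of the pass. Any layer covers the forgotten points, and at least one layer is safe to use as a set of centers. It would be interesting to reach factor $2+\epsilon$ with a final step as elementary as step 2 of Algorithm 3.1, or to remove the factor $\ln(2/\epsilon)$ from the storage bound for that ratio. We also do not know whether the product $kz$ can be replaced by $k+z$ at factor $4+\epsilon$ in general metrics.

## References

1. Abbar, S., Amer-Yahia, S., Indyk, P., Mahabadi, S., Varadarajan, K.R.: Diverse near neighbor problem. In: Proc. of SoCG (2013)
2. Agarwal, P., Har-Peled, S., Yu, H.: Robust shape fitting via peeling and grating coresets. In: Proc. of SODA, pp. 182–191 (2006)
3. Ceccarello, M., Pietracaprina, A., Pucci, G.: Solving *k*-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. Proc. VLDB Endowment 12 (2019). arXiv:1802.09205
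4. Chakrabarty, D., Goyal, P., Krishnaswamy, R.: The non-uniform *k*-center problem. In: Proc. of ICALP (2016)
5. Chakrabarty, D., Negahbani, M., Sarkar, A.: Approximation algorithms for continuous clustering and facility location problems. In: Proc. of ESA (2022). Full version: arXiv:2206.15105
6. Charikar, M., Chekuri, C., Feder, T., Motwani, R.: Incremental clustering and dynamic information retrieval. In: Proc. of STOC, pp. 626–635 (1997)
7. Charikar, M., Khuller, S., Mount, D., Narasimhan, G.: Algorithms for facility location problems with outliers. In: Proc. of SODA, pp. 642–651 (2001)
8. Charikar, M., O'Callaghan, L., Panigrahy, R.: Better streaming algorithms for clustering problems. In: Proc. of STOC, pp. 30–39 (2003)
9. de Berg, M., Biabani, L., Monemizadeh, M.: *k*-Center clustering with outliers in the MPC and streaming model. arXiv:2302.12811 (2023)
10. Gonzalez, T.: Clustering to minimize the maximum intercluster distance. Theoretical Computer Science 38, 293–306 (1985)
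11. Guha, S.: Tight results for clustering and summarizing data streams. In: Proc. of ICDT (2009)
12. Hochbaum, D., Shmoys, D.B.: A best possible heuristic for the *k*-center problem. Math. of Operations Research 10, 180–184 (1985)
13. Jiang, S.H.-C., Krauthgamer, R., Sapir, S.: Moderate dimension reduction for *k*-center clustering. In: Proc. of SoCG (2024). arXiv:2312.01391
14. Kale, S.: Small space stream summary for matroid center. arXiv:1810.06267 (2018)
15. McCutchen, R.M., Khuller, S.: Streaming algorithms for *k*-center clustering with outliers and with anonymity. In: Proc. of APPROX (2008)
16. Mirzasoleiman, B., Karbasi, A., Krause, A.: Deletion-robust submodular maximization: data summarization with "the right to be forgotten". In: Proc. of ICML (2017)
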